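\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal C}
\newcommand{\om}{\omega_f^\alpha}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{A conserved quantity for one dimensional consensus based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Choi and Koo that two-particle consensus based optimization on the line locates the global minimizer of a non-convex function $f$ up to an error $O(\alpha^{-1/2})$. A conserved quantity shows that the consensus point is the median of the measure $e^{-\alpha f(x)}dx$ restricted to the initial interval. The error estimate then follows from one comparison with Gaussian integrals. The argument applies to every $\alpha>0$ and to any number of particles.
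\end{abstract}

\maketitle

\section{Introduction}

This note concerns the problem
\[
\min_{x\in[a,b]} f(x),
\]
where the objective function $f$ is continuous, possibly non-convex, and attains its minimum at a single point $x_*$.

Consensus based optimization, introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM17}, searches for $x_*$ using only values of $f$. In its deterministic form, $N$ particles relax toward a common weighted mean:
\begin{equation}\label{main_eq}
\frac{dx^i_t}{dt}=-\lambda(x^i_t-m_t),\qquad m_t=\frac{\sum_{j=1}^N x^j_t\,\om(x^j_t)}{\sum_{j=1}^N\om(x^j_t)},\qquad i=1,\dots,N.
\end{equation}
Here $\lambda,\alpha>0$ are parameters and $\om(x)=e^{-\alpha f(x)}$. For large $\alpha$ the weights strongly favor low values of $f$, and one asks how close to $x_*$ the particles end up.

Convergence of the method with noise is studied in \cite{CCTT18,FKR24} through the mean-field equation, and results for finitely many particles can be found in \cite{BRV25,HJK20}. For the noiseless system \eqref{main_eq} with two particles on opposite sides of $x_*$, Choi and Koo \cite[Theorem 1.1]{CK22} proved that the error is $O(\alpha^{-1/2})$ as $\alpha\to\infty$. Their proof, the only earlier one known to us, follows the trajectories after a particle has crossed $x_*$. It bounds the displacement of a particle under a lower bound on the difference quotients of $f$, deduces the strongly convex case, constructs a special neighborhood of $x_*$ called a calyx, and joins the estimates valid before and after the second particle enters that neighborhood.

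Our aim is to replace these steps by an exact formula for the consensus point. This yields their theorem in the following slightly stronger form.

\begin{theorem}\label{main_thm}
Assume that $f\in\calC^2(a,b)\cap\calC[a,b]$ attains its minimum over $[a,b]$ only at $x_*\in(a,b)$, and that $f''(x_*)\neq0$. Then there is a constant $c>0$, depending only on $f$, with the following property. Whenever $\alpha,\lambda>0$ and $a\le x^1_0\le x_*\le x^2_0\le b$, the two particles of the system \eqref{main_eq} with $N=2$ converge as $t\to\infty$ to a common point $x_\infty$, and
\[
|x_\infty-x_*|\le\frac{c}{\sqrt\alpha}.
\]
\end{theorem}

\begin{remark}
The statement in \cite{CK22} is the case of $x^1_0<x_*<x^2_0$ and sufficiently large $\alpha$. It also lists the condition $f'(x_*)=0$, which is automatic at an interior minimizer.
\end{remark}

\begin{remark}
The proof rests on one observation: if $W$ is a primitive of $\om$, then $\sum_i W(x^i_t)$ is constant in time. To our knowledge this has not been noted before for \eqref{main_eq}. The general idea of determining a consensus value from a time-invariant function of the states is known in control theory; Bauso, Giarr\'e and Pesenti \cite{BGP06} use it to design protocols converging to generalized means. The cancellation behind our invariant is just the definition of $m_t$, and its mean-field version is used for another purpose in \cite{PTTM17}. The final comparison with Gaussians is the usual one from Laplace's method.
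\end{remark}

Section \ref{sec:cons} identifies the consensus point, and Section \ref{sec:Pf} derives Theorem \ref{main_thm} and then treats $N>2$. No result from the works cited above is used.

\section{Global consensus and location of the consensus point}\label{sec:cons}

In this section $N\ge2$ is arbitrary and $f$ is only assumed continuous on $[a,b]$. We extend $f$ continuously to $\R$; the extension is immaterial, since the particles never leave $[a,b]$. Part (i) of the next lemma is standard, cf. \cite{CK22,HJK20}, and part (ii) is the key point.

\begin{lemma}\label{lem_cons}
Every classical solution of \eqref{main_eq} on $[0,\infty)$ with $a\le x^1_0\le\dots\le x^N_0\le b$ has the following properties.
\begin{itemize}
\item[(i)] The particles stay in $[x^1_0,x^N_0]$ and converge to a common limit $x_\infty$.
\item[(ii)] If $W$ is a primitive of $\om$, then
\begin{equation}\label{formula}
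W(x_\infty)=\frac1N\sum_{i=1}^N W(x^i_0).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) Subtracting two of the equations gives $x^i_t-x^j_t=(x^i_0-x^j_0)e^{-\lambda t}$. The order of the particles is therefore preserved, and $x^1_t\le m_t\le x^N_t$. Hence $x^1_t$ is nondecreasing and $x^N_t$ is nonincreasing. The intervals $[x^1_t,x^N_t]$ are thus nested, and their lengths tend to zero, so they shrink to a point $x_\infty$.

(ii) By the chain rule and the definition of $m_t$,
\[
\frac{d}{dt}\sum_{i=1}^N W(x^i_t)=-\lambda\sum_{i=1}^N\om(x^i_t)\,(x^i_t-m_t)=0.
\]
Comparing $t=0$ with $t\to\infty$ gives \eqref{formula}.
\end{proof}

\begin{remark}
The same computations, which are valid on any interval of existence, show that \eqref{main_eq} has exactly one global solution. Peano's theorem gives a local solution, and it extends to all $t\ge0$ because the particles stay in $[a,b]$. It is unique because the differences $x^i_t-x^1_t$ are explicit and $x=x^1_t$ solves
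\[
\sum_{i=1}^N W\big(x+(x^i_0-x^1_0)e^{-\lambda t}\big)=\sum_{i=1}^N W(x^i_0),
\]
whose left side is strictly increasing in $x$.
\end{remark}

\section{Proof of Theorem \ref{main_thm}}\label{sec:Pf}

For $N=2$, the formula \eqref{formula} reads
\begin{equation}\label{median}
\int_{x^1_0}^{x_\infty}e^{-\alpha f(x)}\,dx=\int_{x_\infty}^{x^2_0}e^{-\alpha f(x)}\,dx.
\end{equation}
In words, $x_\infty$ is the median of the measure $e^{-\alpha f(x)}dx$ on $[x^1_0,x^2_0]$. The dynamics plays no further role.

\begin{proof}[Proof of Theorem \ref{main_thm}]
Convergence is given by Lemma \ref{lem_cons} (i). Translating, and subtracting a constant from $f$ (which does not change $m_t$), we may assume $x_*=0$ and $f(0)=0$. Since $0$ is an interior minimizer and $f''(0)\ne0$, we have $f'(0)=0$ and $f''(0)>0$. The function $f(x)/x^2$ is positive for $x\neq0$ and tends to $f''(0)/2$ as $x\to0$, so it extends to a positive continuous function on $[a,b]$. Its minimum $p>0$ and maximum $q$ satisfy
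\begin{equation}\label{quad}
px^2\le f(x)\le qx^2,\qquad x\in[a,b].
\end{equation}

Reflecting $x\mapsto-x$ and reversing the labels if necessary, which changes neither $p$ nor $q$, we may assume $x_\infty\ge0$. Since $x^1_0\le0$, \eqref{median} and \eqref{quad} give
\[
\int_0^{x_\infty}e^{-\alpha qx^2}\,dx\le\int_{x^1_0}^{x_\infty}e^{-\alpha f(x)}\,dx=\int_{x_\infty}^{x^2_0}e^{-\alpha f(x)}\,dx\le\int_{x_\infty}^\infty e^{-\alpha px^2}\,dx.
\]
With $u=\sqrt\alpha\,x$ and $z=\sqrt\alpha\,x_\infty$, this becomes
\begin{equation}\label{gauss}
\int_0^z e^{-qu^2}\,du\le\int_z^\infty e^{-pu^2}\,du.
\end{equation}
As $z\to\infty$, the left side has a positive limit while the right side tends to zero. Thus \eqref{gauss} forces $z\le c$ for a constant $c$ depending only on $p$ and $q$, which is the asserted estimate.
\end{proof}

The proof of the main theorem is now complete. The rest of the note records some further consequences of \eqref{formula}.

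\begin{remark}
One can take for $c$ the unique $z>0$ that gives equality in \eqref{gauss}. For $f(x)=x^2$ this is $\erf^{-1}(1/2)\approx0.477$, and no smaller constant works. Indeed, for $x^1_0=0$ and $x^2_0=b$, the identity \eqref{median} says that $\erf(\sqrt\alpha\,x_\infty)=\frac12\erf(\sqrt\alpha\,b)$, and the right side tends to $1/2$ as $\alpha\to\infty$.
\end{remark}

\subsection{Remarks on an arbitrary number of particles}

Choi and Koo \cite[Section 3.1]{CK22} examine $N>2$ through examples, and indicate an error of order $\sqrt{(\ln N)/\alpha}$ for $f(x)=x^2$. The argument above gives this bound in general.

\begin{theorem}\label{thm_N}
Let $f$ be as in Theorem \ref{main_thm}, and let $p,q$ be the constants in \eqref{quad}. If $N\ge2$, $a\le x^1_0\le\dots\le x^N_0\le b$ and $x_*\in[x^1_0,x^N_0]$, then for all $\alpha,\lambda>0$,
\[
|x_\infty-x_*|^2\le\frac{1+\ln\big((N-1)\sqrt{q/p}\,\big)}{p\,\alpha}.
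\]
\end{theorem}

\begin{proof}
Normalize as before, so that $x_*=0$, $f(0)=0$ and $z=\sqrt\alpha\,x_\infty\ge0$. We write \eqref{formula} as
\[
\int_{x^1_0}^{x_\infty}e^{-\alpha f(x)}\,dx=\sum_{i=2}^N\int_{x_\infty}^{x^i_0}e^{-\alpha f(x)}\,dx.
\]
Each term on the right is at most $\int_{x_\infty}^\infty e^{-\alpha px^2}dx$, those with $x^i_0<x_\infty$ being negative. Hence \eqref{gauss} holds with an extra factor $N-1$ on the right. If $pz^2\le1$, the claim is clear. Otherwise $z>1/\sqrt p\ge1/\sqrt q$, and
\[
\frac{2}{3\sqrt q}=\int_0^{1/\sqrt q}(1-qu^2)\,du\le\int_0^z e^{-qu^2}\,du\le(N-1)\int_z^\infty\sqrt p\,u\,e^{-pu^2}\,du=\frac{N-1}{2\sqrt p}\,e^{-pz^2}.
\]
Therefore $e^{pz^2}\le(N-1)\sqrt{q/p}$, and the claim follows.
\end{proof}

\begin{example}
Let $f$ be as in Theorem \ref{main_thm}, and fix initial data in $[a,b]$ with $k$ particles strictly to the left of $x_*$ and $N-k$ strictly to the right, where $1\le k\le N-1$. If $\Phi$ denotes the standard normal distribution function, then
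\begin{equation}\label{asymp}
\lim_{\alpha\to\infty}\sqrt{\alpha f''(x_*)}\,(x_\infty-x_*)=\Phi^{-1}\Big(1-\frac kN\Big).
\end{equation}
To see this, take $x_*=0$ and $f(0)=0$. The numbers $z_\alpha=\sqrt\alpha\,x_\infty$ are bounded by Theorem \ref{thm_N}, and \eqref{formula} gives
\[
\sum_{i=1}^N\int_{\sqrt\alpha\,x^i_0}^{z_\alpha}e^{-\alpha f(u/\sqrt\alpha)}\,du=0.
\]
On the intervals of integration the integrand is at most $e^{-pu^2}$, and it converges pointwise to $e^{-f''(0)u^2/2}$. By dominated convergence, every limit point $z$ of $z_\alpha$ as $\alpha\to\infty$ satisfies
\[
k\int_{-\infty}^z e^{-f''(0)u^2/2}\,du=(N-k)\int_z^\infty e^{-f''(0)u^2/2}\,du.
\]
This means $\Phi\big(\sqrt{f''(0)}\,z\big)=1-k/N$, which proves \eqref{asymp}.
\end{example}

\begin{remark}
Since $\Phi^{-1}(1-1/N)\sim\sqrt{2\ln N}$ as $N\to\infty$, the case $k=1$ of \eqref{asymp} shows that the order $\sqrt{(\ln N)/\alpha}$ in Theorem \ref{thm_N} is optimal. For $N=2$ the limit in \eqref{asymp} is zero. Thus, for fixed initial data with $x^1_0<x_*<x^2_0$, the error in Theorem \ref{main_thm} is in fact $o(\alpha^{-1/2})$.
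\end{remark}

\begin{thebibliography}{9}

\bibitem{BGP06}
D. Bauso, L. Giarr\'e, and R. Pesenti.
Non-linear protocols for optimal distributed consensus in networks of dynamic agents.
\emph{Systems Control Lett.}, 55(11):918--928, 2006.

\bibitem{BRV25}
S. Bonandin, K. Riedl, and S. Veneruso.
Strong global convergence of the consensus-based optimization algorithm.
Preprint, arXiv:2512.10654, 2025.

\bibitem{CCTT18}
J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse.
An analytical framework for consensus-based global optimization method.
\emph{Math. Models Methods Appl. Sci.}, 28(6):1037--1066, 2018.

\bibitem{CK22}
Y.-P. Choi and D. Koo.
One dimensional consensus based algorithm for non-convex optimization.
\emph{Appl. Math. Lett.}, 124:107658, 2022. Numbering as in arXiv:2109.04890.

\bibitem{FKR24}
M. Fornasier, T. Klock, and K. Riedl.
Consensus-based optimization methods converge globally.
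\emph{SIAM J. Optim.}, 34(3):2973--3004, 2024.

\bibitem{HJK20}
S.-Y. Ha, S. Jin, and D. Kim.
Convergence of a first-order consensus-based global optimization algorithm.
\emph{Math. Models Methods Appl. Sci.}, 30(12):2417--2444, 2020.

\bibitem{PTTM17}
R. Pinnau, C. Totzeck, O. Tse, and S. Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

\end{thebibliography}

\end{document}
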